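\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Oracle of DLphi in a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alfke et al.\ proved that a ReLU network, selected with the help of the axiom of choice, almost surely recovers finitely many randomly hidden values of an arbitrary function, and also approximates that function in $L^1$ if it is integrable. We give a simpler proof of the full theorem. It uses neither the universal approximation theorem nor a subsequent correction of the network. Since a point is a closed box, a single explicit formula takes care of both the approximation and the exact values.
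\end{abstract}

\section{Introduction}

Oracles are expected to be brief, and this note tries to hold a recent one to that standard. In \cite{oracle}, every point of $[0,1]^d$ carries an arbitrary label, and the labels on a random finite set are erased. The main theorem there provides a rule that turns the remaining data into a neural network which almost surely returns every erased label. If the labels form an integrable function, then the network is close to this function as well.

The original proof first chooses a representative of the data modulo finite changes. It then obtains a network near this representative from the universal approximation theorem \cite{leshno}. Nothing is known about the values of this network at the test points, so it is repaired by adding further networks, whose supports have to be kept apart and whose integrals have to share an error budget.

We keep the choice of a representative and replace the rest. The desired values are written into a step function \emph{before} any network is built, at which stage this costs nothing. A step function, in turn, is the limit of an explicit sequence of networks that is \emph{eventually constant at every point}. On a finite set there is thus nothing left to repair.

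\subsection{Related work}

Guessing by means of representatives modulo finite changes is the hat strategy of Gabay and O'Connor, see \cite{hats}. Its use for guessing the value of a function at a random point is described in \cite{oconnor}, and a related strategy for ordered data is due to Hardin and Taylor \cite{peculiar}. We know of no earlier proof of the neural network statement other than the one in \cite{oracle}.

Approximating indicators of boxes by ReLU networks is a standard route to density in $L^1$, see for instance \cite{lu,telgarsky}. The closest relative of our Lemma \ref{lem:fit} is the construction of M\"ucke and Steinwart \cite{muecke}, who modify a histogram on small cubes around the sample points and imitate the result by an interpolating network with two hidden layers. They are after learning rates, and they require the cubes to be disjoint and the partition to be aligned with the sample. We approximate closed boxes from the outside, and so need neither condition.

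\subsection{Notation}

Fix $d\in\N$. We write $Q\coloneqq[0,1]^d$, $\mu$ for the Lebesgue measure on $Q$, $\|\cdot\|_1$ for the norm of $L^1(Q)$, and $\mathcal{P}(Q)$ for the power set of $Q$. Labelled data are elements of the set $\F$ of all functions $Q\to[0,1]$, measurable or not. For $f\in\F$ and $X\subset Q$, the masked function $f^X$ equals $0$ on $X$ and $f$ elsewhere. Throughout, $\varrho(t)\coloneqq\max\{0,t\}$.

A \emph{box} is a set $\prod_{\ell=1}^d[a_\ell,b_\ell]\subset Q$ with $a_\ell\le b_\ell$. In particular, every single point is a box. A \emph{step function} is a finite linear combination of indicators $\one_B$ of boxes, which may overlap. From integration theory we use dominated convergence and the fact that step functions are dense in $L^1(Q)$ \cite[Chapter 2, Theorem 2.4]{stein}.

\section{Neural Networks}

We work with the same class of networks as \cite{oracle}.

\begin{definition}
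For $K\in\N$, let $\mathcal{NN}_{d,\varrho,K}$ consist of the functions $Q\to\R$ of the form
\[
T_K\circ\varrho\circ T_{K-1}\circ\dots\circ\varrho\circ T_1,
\]
where $T_1,\dots,T_K$ are affine maps between Euclidean spaces and $\varrho$ acts on each coordinate. These are the \emph{neural networks with $K-1$ hidden layers}. We put $\mathcal{NN}_{d,\varrho}\coloneqq\bigcup_{K\in\N}\mathcal{NN}_{d,\varrho,K}$.
\end{definition}

The following lemma is all the deep learning that we shall need.

\begin{lemma}\label{lem:fit}
Let $g\in\F$, let $X\subset Q$ be finite, and let $\epsilon>0$. There is $\Phi\in\mathcal{NN}_{d,\varrho,3}$ such that $\Phi=g$ on $X$ and, if $g$ is integrable, $\|\Phi-g\|_1<\epsilon$.
\end{lemma}

\begin{proof}
Take a step function $s$, with $\|s-g\|_1<\epsilon$ if $g$ is integrable. Points are boxes of measure zero, so we may overwrite finitely many values and assume that $s=g$ on $X$. Write $s=\sum_{i=1}^m c_i\one_{B_i}$ with $B_i=\prod_{\ell}[a_{i\ell},b_{i\ell}]$, and for $n\in\N$ set
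\begin{equation}\label{eq:net}
\Phi_n(x)\coloneqq\sum_{i=1}^m c_i\,\varrho\Bigl(1-n\sum_{\ell=1}^d\bigl(\varrho(a_{i\ell}-x_\ell)+\varrho(x_\ell-b_{i\ell})\bigr)\Bigr).
\end{equation}
This is a network with two hidden layers, and $|\Phi_n|\le\sum_i|c_i|$. The inner sum is zero on $B_i$ and positive elsewhere. Hence, for each $x\in Q$, we have $\Phi_n(x)=s(x)$ for all large $n$. As $X$ is finite, $\Phi_n=g$ on $X$ for all large $n$. If $g$ is integrable, then also $\|\Phi_n-g\|_1\to\|s-g\|_1<\epsilon$ by dominated convergence. So every sufficiently large $n$ will do.
\end{proof}

\section{Main Results}

Before consulting the oracle, we recall from \cite{oracle} how the questions are drawn and what counts as a correct answer.

\begin{definition}
Let $\nu$ be any probability distribution on $\N$. A \emph{finite random set} is a set $X=\{X_1,\dots,X_k\}$, where $k$ has distribution $\nu$ and, given $k$, the points $X_1,\dots,X_k$ are independent with distribution $\mu$.
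\end{definition}

Such a set almost surely avoids any fixed finite set $E\subset Q$, since, given $k$, it meets $E$ with probability at most $k\mu(E)=0$.

\begin{definition}
A map $L\colon\mathcal{P}(Q)\times\F\to\F$ has the \emph{precise prediction property} if, for each $f\in\F$, a finite random set $X$ almost surely satisfies $L(X,f^X)=f$.
\end{definition}

The next statement is the main theorem of \cite{oracle}, with the family of labels $(y_i)_{i\in Q}$ written as a function $f$.

\begin{theorem}[{\cite[Theorem 3.3]{oracle}}]\label{thm:main}
For every $\epsilon>0$ there is a map $\mathcal{L}\colon\mathcal{P}(Q)\times\F\to\mathcal{NN}_{d,\varrho}$ with the following properties. For each $f\in\F$, a finite random set $X$ almost surely satisfies
\begin{equation}\label{eq:test}
\mathcal{L}(X,f^X)(x)=f(x)\quad\text{for all }x\in X.
\end{equation}
For each integrable $f\in\F$ and each finite $X\subset Q$,
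\begin{equation}\label{eq:train}
\bigl\|\mathcal{L}(X,f^X)-f\bigr\|_1<\epsilon.
\end{equation}
Moreover,
\[
L(X,f)(x)\coloneqq
\begin{cases}
\mathcal{L}(X,f^X)(x)&\text{if }x\in X,\\
f(x)&\text{if }x\notin X
\end{cases}
\]
defines a map $L\colon\mathcal{P}(Q)\times\F\to\F$ with the precise prediction property.
\end{theorem}

\begin{proof}
Call two elements of $\F$ equivalent if they differ at only finitely many points. Using the axiom of choice, pick one member of each class, and write $f^*$ for the member picked from the class of $f$. Pick also a network $\Phi_{g,X}$ as in Lemma \ref{lem:fit} for each $g\in\F$ and each finite $X\subset Q$. Put $\mathcal{L}(X,f)\coloneqq\Phi_{f^*,X}$ for finite $X$, and $\mathcal{L}(X,f)\coloneqq0$ for infinite $X$.

Fix $f\in\F$. Masking a finite set $X$ does not change the class of $f$, so
\[
\mathcal{L}(X,f^X)=\Phi_{f^*,X}.
\]
The set $E\coloneqq\{x: f^*(x)\ne f(x)\}$ is finite and does not depend on $X$. A finite random set almost surely avoids $E$, and then $\Phi_{f^*,X}=f^*=f$ on $X$, which is \eqref{eq:test}. If $f$ is integrable, then so is $f^*$, because $\mu(E)=0$, and $\|\Phi_{f^*,X}-f\|_1=\|\Phi_{f^*,X}-f^*\|_1<\epsilon$, which is \eqref{eq:train}.

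Finally, each value of $L(X,f)$ is a value of $f$, a value of $f^*$, or zero, so $L$ maps into $\F$. Since $(f^X)^X=f^X$, the identity $L(X,f^X)=f$ is a restatement of \eqref{eq:test}.
\end{proof}

\section{Discussion}

We close with a comparison of the two proofs and an observation on depth.

If $B_i$ is a point $k$, then the $i$-th summand of \eqref{eq:net} is $c_i\varrho(1-n\sum_\ell|x_\ell-k_\ell|)$. Up to its coefficient, this is the very function that \cite{oracle} uses, in a different notation, to repair the network at $k$. Once points are allowed to grow into boxes, the repair tool can therefore build the whole network, and the universal approximation theorem becomes superfluous. The estimates for the repair disappear too. Each summand eventually takes its limiting value at any given point, so overlapping supports do no harm. Overwriting $s$ on $X$ changes no integral, so $\epsilon$ need not be divided among the test points.

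It is remarked in \cite{oracle} that the construction given there needs two hidden layers. The theorem itself needs only one, as we see by running the proof of Lemma \ref{lem:fit} with \emph{slabs} $S=\{x\in Q: a\le w\cdot x\le b\}$, where $w\in\R^d$ and $a\le b$, in place of boxes. Three things have to be checked.

First, linear combinations of indicators of slabs are dense in $L^1(Q)$. Indeed, they include the indicators of half-open slabs, so they approximate each function $x\mapsto\cos(w\cdot x+\theta)$ uniformly, and trigonometric polynomials are dense in $L^1(Q)$ by Fej\'er's theorem. Second, the values on $X$ can be prescribed by a change on a null set. Choose $w\ne0$ orthogonal to no difference of two distinct points of $X$. Then, for $k\in X$, the slab $\{x\in Q:w\cdot x=w\cdot k\}$ is null and meets $X$ only in $k$. Third, with $t=w\cdot x$, the network
\[
\varrho\bigl(n(t-a)+1\bigr)-\varrho\bigl(n(t-a)\bigr)-\varrho\bigl(n(t-b)\bigr)+\varrho\bigl(n(t-b)-1\bigr)
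\]
has one hidden layer, takes values in $[0,1]$, and at each $x$ equals $\one_S(x)$ for all large $n$. Thus Lemma \ref{lem:fit} and Theorem \ref{thm:main} hold with networks in $\mathcal{NN}_{d,\varrho,2}$. The oracle does not have to be deep.

\section*{Disclaimer}

Theorem \ref{thm:main} belongs to the authors of \cite{oracle}, and the set-theoretic step above is the one they use. Our contribution is the shorter passage from the representative to the network. It makes the oracle easier to verify, but no easier to run.

\end{document}
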